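# Input Weight Freezing Can Cost the Full 1/n Rate: Lower Bounds for Constructive Neural Networks on Small Tanh Targets

Claude

*Autonomous unpublished manuscript*

Abstract— **Kwok and Yeung showed that constructive algorithms with frozen input weights reach squared error $O(1/n)$ with $n$ hidden units when the target is a finite sum of hidden unit functions. We show that this is tight for ordinary sigmoidal networks, even with cascade connections. The target is a fixed sum of 13 tanh units. For each $N$ we give a heavy-tailed input measure in dimension $O(N^2)$ under which the squared error has order $1/n$ for all $n\le N$. This holds for their objective functions and for those of cascade-correlation and of Fujita. It applies to every run that maximizes the objective function exactly and, for any tolerance, to some run that maximizes it within that tolerance. In the same sense, one measure in a suitable fixed dimension $d$, with a target of $O(d)$ units, gives the lower bound $n^{-1-O(1/d)}$ for all $n$ with a single hidden layer, and a weaker polynomial bound for cascades. For the covariance criteria we also give versions of the first result with bounded inputs.**

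Keywords— **Constructive algorithms, cascade-correlation, input weight freezing, convergence rate, lower bounds.**

## I. Introduction

A constructive algorithm builds a feedforward network one hidden unit at a time. Usually the new unit is trained to maximize an objective function of the current residual error, its input weights are then frozen, and only the output weights are refitted. Cascade-correlation [2] is the best known example. There the new unit may also read all earlier hidden units.

### A. The Price of Freezing

Suppose that the target is exactly a sum of $m$ hidden unit functions. An optimal retraining of all weights would reach zero error with $m$ units. With freezing, Kwok and Yeung [1], extending Drago and Ridella [3], proved a squared error of $O(1/n)$ for a family of objective functions. They did not settle how tight their bounds are.

There are reasons to hope for much more. The target's own units are candidates at every stage. Sigmoidal units form a rich continuous family, unlike the artificial dictionaries on which greedy methods are known to be slow. In a cascade, this family also grows with each installed unit.

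### B. How the Relevant Inputs Can Be Hidden

We show that none of this helps in the worst case. Our inputs form two groups, $t$ and $z$. The target is a small network in $t$, and almost surely it also equals a complicated function of $z$. We arrange that, given $z$, any *single* linear combination of $t$ has the same law as a random affine function of $z$. A new unit reads only one linear combination of $t$, and it then scores strictly less than some unit that ignores $t$. The algorithm is thus left to approximate the complicated function.

### C. Organization of this Paper

Section II gives the setting and the lower bounds. Section III compares them with earlier work. Section IV treats the existence of maximizers and bounded input spaces, and Section V concludes. All proofs are in the Appendix.

## II. Lower Bounds for the Objective Functions

The input is $(t,z)\in\mathbb R^m\times\mathbb R^k$, of dimension $d=m+k$. It has probability law $\mu$, and $z$ has law $\lambda$. Norms and inner products of functions are those of $L^2(\mu)$. The target is always

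$$f(t,z)=\tanh t_1+\dots+\tanh t_m. \tag{1}$$

The candidates for the $n$th hidden unit are

$$g=\sigma\Big(\alpha+a\cdot t+\beta\cdot z+\sum_{j\in I_n}c_jg_j\Big), \tag{2}$$

with arbitrary real weights. The sets $I_n\subseteq\{1,\dots,n-1\}$ are the *wiring*. They are empty for a single hidden layer and full for cascade-correlation. The transfer function $\sigma$ is $\tanh$ or its saturated limit $\operatorname{sgn}$, with $\operatorname{sgn}0=1$. Propositions 1 and 2 and Theorems 1 and 2 also hold if only $\tanh$ is allowed.

Output training gives the orthogonal projection $f_n$ of $f$ on $V_n=\operatorname{span}\{1,g_1,\dots,g_n\}$. Put $e_n=f-f_n$. The objective functions, in their population form, are

$$S(g)=\langle e_{n-1},g\rangle^2/D(g)^2,$$

with $S(g)=0$ when $D(g)=0$, and with $D$ as follows.

| Objective function | $D(g)$ |
|---|---|
| $S_1$ of [1] | $\lVert g\rVert$ |
| $S_2$ of [1] and $S_{cascor}^2$ of [2] (the *covariance criteria*) | $1$ |
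| $S_3$ of [1] | distance from $g$ to the constants |
| projection criterion of Fujita [4] | distance from $g$ to $V_{n-1}$ |

The last criterion is the exact decrease in squared error after output training. Taking square roots, as suggested in [1], does not change the maximizers.

For $0<\tau\le1$, a *$\tau$-run* chooses $g_n$ with $S(g_n)\ge\tau\sup S$ at each stage. It is *exact* if $\tau=1$. The argument of [1] shows that every $\tau$-run satisfies

$$\|e_n\|^2\le \frac{m^2}{\tau n}. \tag{3}$$

Indeed, $\langle e_{n-1},f\rangle=\|e_{n-1}\|^2$ and $D\le1$ give $\sup S\ge\|e_{n-1}\|^4/m^2$. The squared error drops by at least $S(g_n)$, so its reciprocal grows by at least $\tau/m^2$.

### A. Masking

Call a unit *blind* if $a=0$ in (2). A network or run is blind if all its units are.

*Definition:* The measure $\mu$ is *masking* if $f$ equals a function of $z$ almost surely and, for every unit vector $a\in\mathbb R^m$, there is a probability measure $\pi_a$ on $\mathbb R\times\mathbb R^k$ such that:

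1. for $\lambda$-almost every $z$, the law of $a\cdot t$ given $z$ is the law of $\alpha+\beta\cdot z$ with $(\alpha,\beta)\sim\pi_a$;
2. every $\pi_a$-null set is Lebesgue-null.

*Proposition 1:* Let $\mu$ be masking, let $g_1,\dots,g_{n-1}$ be blind, and let $e_{n-1}\ne0$. For any wiring and any objective function above, each candidate that is not blind scores strictly less than some blind candidate.

Hence, as long as the residual is nonzero, every exact run is blind, and blind $\tau$-runs exist for every $\tau<1$.

To obtain masking measures, we split a number $s$ into $m$ random shares. The shares determine $s$ through (1), while each linear combination of them has a law that varies smoothly with $s$. Write $w(x)=1/(1+x^2)$.

*Proposition 2:* Let $r\ge3$ and $m=2r+3$. There are probability measures $\nu_s$ on $\mathbb R^m$, for $|s|\le1$, and constants $c,C>0$ with the following properties. First, $\sum_j\tanh t_j=r+1+s$ holds $\nu_s$-almost surely. Second, for every unit vector $a$, the function $G(x,s)=\nu_s\{a\cdot t\le x\}$ is $C^r$ and

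$$\partial_xG\ge c\,w(x),\qquad |\partial_x^j\partial_s^lG|\le C\,w(x)\quad(1\le j+l\le r). \tag{4}$$

### B. Tightness of the 1/n Bound

*Theorem 1:* Let $m=13$. There is an absolute constant $c>0$ such that, for every $N$, there is a masking measure in dimension $O(N^2)$ under which every blind network with $1\le n\le N$ hidden units has squared error at least $c/n$.

Consequently, for any wiring and any objective function above, every exact run, and for each $\tau<1$ at least one $\tau$-run, is blind in its first $N$ stages and satisfies

$$\frac cn\le\|e_n\|^2\le\frac{169}{\tau n}\qquad(1\le n\le N).$$

So in the worst case, freezing raises the number of units needed for squared error $\epsilon$ from 13 to order $1/\epsilon$. The same measure serves for all the wirings and objective functions.

### C. One Measure for All n

The measure in Theorem 1 depends on $N$. This leaves room for a better exponent when the constant may depend on the problem. The next result excludes that for a single hidden layer, and excludes superpolynomial convergence for cascades.

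*Theorem 2:* Let $k\ge4$ be even, $m=4k+13$ and $\gamma=1+9/(k-3)$. There are a masking measure on $\mathbb R^{5k+13}$ and $c>0$ such that, for all $n\ge1$, a blind network with $n$ hidden units has squared error at least

- $c\,n^{-\gamma}$ if it has a single hidden layer;
- $c\,n^{-2\gamma}$ for any wiring, if all its units are $\operatorname{sgn}$ units;
- $c\,n^{-6\gamma}$ in all cases.

For each objective function above, these bounds apply to every exact run and, for each $\tau<1$, to at least one $\tau$-run.

## III. Related Work on Lower Bounds

With a single hidden layer, $S_1$ gives the orthogonal greedy algorithm, for which DeVore and Temlyakov [5] proved the $O(1/n)$ bound. The closest lower bound is that of Burusheva and Temlyakov [6, Theorem 3.3 and Remark 3.1], who also point to [7]. They construct a dictionary in $\ell_2$ and a two-term target with squared error of order $1/n$. Their dictionary is fixed and contains only the elements that the example needs. Here all sigmoidal units compete, including those built on earlier units, and only the input measure is designed. We know of no earlier lower bound matching (3) for cascade-correlation.

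Siegel and Xu [8] proved that the orthogonal greedy algorithm has squared error $O(n^{-1-2\delta})$ on the symmetric convex hull of a dictionary, if that hull has entropy numbers $O(n^{-1/2-\delta})$. For our single-layer units one can take $\delta=1/(2d+2)$ under any $\mu$ [9, Section 2.6]. Now consider exact single-layer runs of the covariance criteria on finite sums of units, in a dimension $d$ covered by Theorem 2. With Proposition 3 below, the best exponent valid for all such problems lies between

$$1+\frac1{d+1}\qquad\text{and}\qquad1+\frac{45}{d-28}.$$

Thus the gain over exponent 1 has order $1/d$ for finite sums, as it does for the whole convex hull. The sharpness example in [8] uses an abstract dictionary and targets with a growing number of terms.

Statistical query bounds [10] and the layerwise example in [11] concern the difficulty of finding useful units from queries or gradients. Our bounds hold even when a globally best unit is supplied at each stage.

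Several of our tools are borrowed. The shares are a form of additive secret sharing, and Proposition 1 is in the spirit of Blackwell's comparison of experiments [12]. Theorem 1 uses a Calderón-type reproducing formula and Le Cam's two-point method. Theorem 2 uses Radon inversion [13], randomly signed bumps with small exponential sums as in [14], and a counting argument as in [15].

## IV. Some Concerns about the Assumptions

### A. Existence of Exact Runs

A supremum over unbounded weights need not be attained, which is why the theorems also treat $\tau<1$. For the covariance criteria it is attained.

*Proposition 3:* For the covariance criteria and any wiring, exact runs exist under the measures of Theorem 1 (for $N$ stages) and Theorem 2. All their units are $\operatorname{sgn}$ units.

### B. Bounded Input Spaces

In our examples $z$ is bounded, but $t$ has Cauchy tails, whereas [1] assumes a bounded input space. Let $\mu_B$ be the measure of Theorem 1 conditioned on $\max_j|t_j|\le B$. It has bounded support.

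*Proposition 4:* Fix $N$, use a covariance criterion, and let $c$ be as in Theorem 1.

1. For any wiring, any $\tau<1$ and all large $B$, some $\tau$-run under $\mu_B$ has $\|e_n\|^2\ge c/n$ for $1\le n\le N$.
2. For a single hidden layer, there are $B$ and $\tau<1$ such that *every* $\tau$-run under $\mu_B$, and so every exact run, has $\|e_n\|^2\ge c/(2n)$ for $1\le n\le N$.

## V. Conclusion

As a bound uniform over input measures, the $O(1/n)$ rate of [1] can be improved only in its constant, even for one fixed target of 13 units. Normalizing the covariance, using the exact error decrease, and adding cascade connections all leave this rate unchanged.

We have not determined the least number of units for which this happens, the exponent for cascades in fixed dimension, or the effect of installing several units at once. Apart from Proposition 4(2), our statements on approximate maximization concern some runs and not all of them.

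## Appendix

### A. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $r$, and in Lemma 1 and Theorem 2 on $k$. They never depend on the unit vector $a$, on $n$ or on $N$.

**Proposition 1** (units that read $t$ are beaten).

*Proof.* Write $e=e_{n-1}$, which is a function of $z$. Let $M^2$ be the supremum of $S$ over blind candidates. Then $M\le\|e\|$, and $|\langle e,u\rangle|\le MD(u)$ for every blind candidate $u$.

Let $g$ have $a\neq0$. By scaling, $\pi_a$ exists for this $a$ too. For $\omega=(\alpha',\beta')$, let $g_\omega$ be the blind candidate obtained by replacing $a\cdot t$ with $\alpha'+\beta'\cdot z$. Conditioning on $z$ gives

$$\langle e,g\rangle=\int\langle e,g_\omega\rangle\,d\pi_a,\qquad \|g-v\|^2=\int\|g_\omega-v\|^2\,d\pi_a\quad(v\in V_{n-1}).$$

The second identity and Jensen's inequality give $D(g)\ge\int D(g_\omega)\,d\pi_a$ for each choice of $D$.

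Suppose that $S(g)\ge M^2$. Replacing $e$ by $-e$ if necessary,

$$MD(g)\le\langle e,g\rangle=\int\langle e,g_\omega\rangle\,d\pi_a\le M\int D(g_\omega)\,d\pi_a\le MD(g).$$

Hence $\langle e,g_\omega\rangle=MD(g_\omega)\ge0$ for $\pi_a$-almost every $\omega$, and so for Lebesgue-almost every $\omega$.

For almost every $\omega$, this inequality holds at all nonzero integer multiples $j\omega$, and $\lambda\{\alpha'+\beta'\cdot z=0\}=0$. Letting $j\to\pm\infty$ gives

$$\langle e,\operatorname{sgn}(\alpha'+\beta'\cdot z)\rangle=0.$$

So for almost every $\beta'$, the image of the signed measure $e\,d\lambda$ under $z\mapsto\beta'\cdot z$ is zero. The Fourier transform of $e\,d\lambda$ therefore vanishes, and $e=0$. This contradiction shows that $S(g)<M^2$. □

**Proposition 2** (the shares).

*Proof.* Put $q=m-1=2r+2\ge8$. Let $Y$ have a $C^\infty$ density on the hyperplane $\sum_iY_i=0$ in $\mathbb R^q$, supported where all $|Y_i|\le1/8$. For $|\rho|\le2$, define $u(Y,\rho)\in\mathbb R^q$ by

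$$\tanh u_i=\tfrac12+Y_i+\rho/q\in[\tfrac18,\tfrac78].$$

Independently of $Y$, take a standard Cauchy variable $R$ and a uniform index $J\in\{1,\dots,m\}$. Set $t_J=R$, and let the other coordinates of $t$ be $u(Y,s-\tanh R)$. This defines $\nu_s$, and $\sum_j\tanh t_j=q/2+s$.

Fix $J$. Then

$$a\cdot t=T(R,s):=bR+a'\cdot u(Y,s-\tanh R),\qquad b^2+|a'|^2=1.$$

The function $T-bR$ is bounded uniformly in $a$ and $Y$, and so is each of its derivatives in $(R,s)$. Also $|\partial_\rho u|\le64/(15\sqrt q)<2$. We prove the upper bounds in (4) conditionally on $J$.

*Case $|a'|\le1/4$.* Here $|\partial_RT|\ge|b|-1/2>0.4$. For fixed $Y$, the equation $T(R,s)=x$ thus has a unique smooth solution $R(x,s)$. Its derivatives of orders $1$ to $r$ are bounded, and $w(R(x,s))\le Cw(x)$. The conditional distribution function is $\frac12\pm\frac1\pi\arctan R(x,s)$. Every derivative of $\arctan$ is $O(w)$, so the chain rule and averaging over $Y$ give the bounds.

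*Case $|a'|>1/4$.* The vector $u(Y,\rho)$ has a smooth, compactly supported density on a level surface of $\sum_i\tanh u_i$ in the positive orthant. This function has a negative definite Hessian there, so the surface has nonzero Gaussian curvature.

The Fourier transform of a smooth, compactly supported density on such a surface decays with power $(q-1)/2=r+1/2$ [16, Ch. VIII, §3]. This stationary phase estimate is uniform over smooth compact families. Put $\chi(\xi,\rho)=\mathbb E\,e^{-\mathrm i\xi a'\cdot u(Y,\rho)}$. Then $\partial_\rho^l\chi$ is a sum of such transforms multiplied by powers $\xi^p$ with $p\le l$, and $p\ge1$ if $l\ge1$. Hence

$$|\xi|^{j-1}|\partial_\rho^l\chi|\le C(1+|\xi|)^{-3/2}\qquad(1\le j+l\le r).$$

The left side is the modulus of the Fourier transform in $x$ of $\partial_x^j\partial_\rho^l\Phi$, where $\Phi(x,\rho)=\Pr\{a'\cdot u(Y,\rho)\le x\}$. These derivatives are therefore continuous and bounded, and they vanish for $|x|>C$. The conditional distribution function of $a\cdot t$ is $\mathbb E\,\Phi(x-bR,s-\tanh R)$. Its derivatives are at most a constant times $\Pr\{|x-bR|\le C\}$, which is $O(w(x))$ uniformly in $|b|\le1$.

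For the lower bound, choose $J$ with $|b|\ge m^{-1/2}$. For fixed $Y$ and $s$, each $x$ equals $T(R_0,s)$ for some $|R_0|\le C(1+|x|)$. As $T$ is Lipschitz, $\Pr\{|T-x|\le\epsilon\}\ge c\,\epsilon\,w(x)$ for $0<\epsilon\le1$. Average over $Y$, multiply by the probability $1/m$ of this $J$, and let $\epsilon\to0$. □

**Theorem 1** (the bound $c/n$).

*Proof.* We use Proposition 2 with $r=5$.

*Step 1: the measure.* Let $K$ be the least power of two with $K\ge4\sqrt N$, and let $k_0=33K(N+3)$. Let $\theta$ be uniform on $\Theta=\{0,1/K,\dots,(K-1)/K\}$. List the functions

$$2\pm(\theta-i/K)_+,\qquad0\le i<K,$$

as $v_1,\dots,v_{2K}$. They are 1-Lipschitz, take values in $[1,3]$, and sum to $4K$.

Given $\theta$, let $z$ consist of $2K$ independent blocks, the $i$th being uniform on the sphere of radius $\sqrt{v_i(\theta)}$ in $\mathbb R^{k_0}$. One block has squared norm $2+\theta$, so $\theta$ is a function of $z$. Given $z$, let $t\sim\nu_{\delta\theta}$, where $\delta\in(0,1]$ is an absolute constant chosen below. Then $f=6+\delta\theta$ and $d=13+2Kk_0=O(N^2)$.

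*Step 2: a Gaussian mixture for $a\cdot t$.* Fix a unit vector $a$. For $\theta\in[0,1]$ put $Q_\theta(x)=G(x,\delta\theta)-G(x,0)$. By (4),

$$|\partial_\theta^l\partial_x^jQ_\theta|\le C\delta w\qquad(l\le2,\ j\le3).$$

Let $\varphi_v$ be the $N(0,v)$ density, and define

$$A_v=\int_1^2\varphi_{uv}\,du,\qquad B_v=\int_1^2(2u-3)\varphi_{uv}\,du,\qquad h_\theta(\cdot,v)=\kappa_0^{-1}\,\varphi_v*Q_\theta''',$$

where $\kappa_0=10\ln(3/2)-4>0$. We have $\varphi_v\le\sqrt2\,\varphi_{2v}$ and $|\varphi_v'''|\le Cv^{-3/2}\varphi_{2v}$. Hence, for $l\le2$,

$$|\partial_\theta^lh_\theta|\le C\delta W,\qquad W(\alpha,v):=\min(1,v^{-3/2})\,(\varphi_{2v}*w)(\alpha). \tag{5}$$

The function $W$ is positive and integrable on $\mathbb R\times(0,\infty)$. For $\xi\neq0$,

$$-\xi^2\int_0^\infty\!\!\int_1^2(2u-3)e^{-(1+u)v\xi^2/2}\,du\,dv=-\int_1^2\frac{2(2u-3)}{1+u}\,du=\kappa_0.$$

Comparing Fourier transforms, we obtain

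$$\int_0^\infty B_v*h_\theta(\cdot,v)\,dv=Q_\theta'. \tag{6}$$

Next put $b=\int_0^\infty A_v*W(\cdot,v)\,dv$. The kernel $\int_0^\infty\min(1,v^{-3/2})\varphi_{4v}(x)\,dv$ is bounded and is $O(x^{-2})$. Since $A_v\le\sqrt2\,\varphi_{2v}$, it follows that $b\le C\,w*w\le Cw$. By (4), there is an absolute $\kappa>0$ with $\kappa b\le\partial_xG(\cdot,0)$.

For $|\zeta|\le1/2$, let $\Psi(\zeta,y)$, $0\le y\le1$, be the quantile function of the density $1+\zeta(2u-3)$ on $[1,2]$. This density is at least $1/2$, so $\Psi$ is smooth. Define

$$\zeta_\theta=\frac{h_\theta(\alpha,v)}{\kappa W(\alpha,v)},\qquad U(\theta)=\Psi(\zeta_\theta,y)\in[1,2].$$

By (5), we can fix an absolute $\delta$ such that $|\zeta_\theta|\le1/2$ and $|U'|,|U''|\le1/8$ for all $\alpha,v,y$.

Now draw a number $\alpha$ and a function $V(\cdot)$ from the sum of two positive measures:

- with weight $\kappa W(\alpha,v)\,d\alpha\,dv\,dy$, take $V(\theta)=vU(\theta)$;
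- with weight $(\partial_xG(\alpha,0)-\kappa b(\alpha))\,d\alpha$, take $V\equiv0$.

The total weight is 1, and the weights do not depend on $\theta$. Since $\int_0^1\varphi_{v\Psi(\zeta,y)}\,dy=A_v+\zeta B_v$, equation (6) shows that the mixture of the laws $N(\alpha,V(\theta))$ has density

$$\kappa b+Q_\theta'+\partial_xG(\cdot,0)-\kappa b=\partial_xG(\cdot,\delta\theta). \tag{7}$$

*Step 3: masking.* Linear interpolation gives $U(\theta)=U(0)+\sum_{i<K}\eta_i(\theta-i/K)_+$ on $\Theta$, with

$$\sum_i|\eta_i|\le\sup|U'|+\sup|U''|\le1/4.$$

Therefore, on $\Theta$,

$$U(\theta)=\Big(U(0)-2\sum_i|\eta_i|\Big)+\sum_i|\eta_i|\,\big(2+\operatorname{sgn}(\eta_i)(\theta-i/K)_+\big).$$

The first bracket is at least $1/2$, and $1=\sum_iv_i/(4K)$. So $U=\sum_{i\le2K}p_iv_i$ on $\Theta$, with all $p_i>0$.

In the first part of the mixture, draw the $i$th block of $\beta$ from $N(0,vp_iI)$, independently over $i$. In the second part, put $\beta=0$. For each $z$ in the support of $\lambda$, the variable $\beta\cdot z$ is then conditionally $N(0,V(\theta))$. By (7), the law $\pi_a$ of $(\alpha,\beta)$ has property 1 of the definition. Its first part has an everywhere positive density, which gives property 2.

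*Step 4: the error.* Whatever its wiring, a blind network with $n$ units is a function of $Lz$ for a linear map $L$ into $\mathbb R^n$. Let $L_i$ be the restriction of $L$ to block $i$, and let $P_\theta$ be the law of $Lz$ given $\theta$.

By [17], the first $n\le k_0-4$ coordinates of a uniform point on the unit sphere of $\mathbb R^{k_0}$ are within total variation distance $2(n+3)/(k_0-n-3)$ of $N(0,I/k_0)$. Each $L_i$ has rank at most $n$. By rotation invariance and summation over the blocks, $P_\theta$ is within $4K(n+3)/(k_0-n-3)\le1/8$ of $N(0,\Sigma_\theta)$, where

$$\Sigma_\theta=k_0^{-1}\sum_iv_i(\theta)L_iL_i^T.$$

Let $\Delta$ be the power of two with $1/(4\sqrt n)<\Delta\le1/(2\sqrt n)$. Then $\Theta$ splits into pairs $\theta$, $\theta'=\theta+\Delta$. For each pair,

$$(1-\Delta)\Sigma_\theta\preceq\Sigma_{\theta'}\preceq(1+\Delta)\Sigma_\theta.$$

Since $x-1-\ln x\le(x-1)^2$ for $x\ge1/2$, the Kullback–Leibler divergence of $N(0,\Sigma_{\theta'})$ from $N(0,\Sigma_\theta)$ is at most $n\Delta^2/2\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. So $P_\theta$ and $P_{\theta'}$ are within $1/2$.

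For any measurable $F$ we have $(F-\theta)^2+(F-\theta')^2\ge\Delta^2/2$. Hence

$$\int(F-\theta)^2dP_\theta+\int(F-\theta')^2dP_{\theta'}\ge\Delta^2/4.$$

Averaging over the pairs gives $\mathbb E(F(Lz)-\theta)^2\ge\Delta^2/8\ge1/(128n)$. The first claim follows with $c=\delta^2/128$. The claims on runs follow from Proposition 1 and (3). □

**Lemma 1.** Let $k$ be even, $r\ge k+1$, and let $\lambda$ be a probability measure on the unit sphere of $\mathbb R^k$. Let $s:\mathbb R^k\to[-1,1]$ be continuous and vanish for $|y|\ge2$. Put $Q(x,y)=G(x,s(y))-G(x,0)$. Suppose that, for every unit vector $a$,

$$\Big|\int\partial_x^jQ(x,y)\,e^{-\mathrm i\omega\cdot y}\,dy\Big|\le\eta\,w(x)(1+|\omega|)^{-k-3}\qquad(0\le j\le k+1). \tag{8}$$

If $\eta$ is small enough in terms of $k$ and $r$, then drawing $z\sim\lambda$ and $t\sim\nu_{s(z)}$ gives a masking measure.

*Proof.* Define the real function

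$$H(\alpha,\beta)=(2\pi\mathrm i)^{-k}\int(\partial_x^{k+1}Q)(\alpha+\beta\cdot y,y)\,dy.$$

For $\beta\ne0$, let $P(x,u)$ be the integral of $Q(x,\cdot)$ over the hyperplane $\beta\cdot y=|\beta|u$. It vanishes for $|u|\ge2$. By (8) and the Fourier slice formula, $|\partial_x^j\partial_u^lP|\le C\eta w(x)$ for $j,l\le k+1$. Integrating by parts $k+1$ times,

$$(2\pi\mathrm i)^kH=\int(\partial_x^{k+1}P)(\alpha+|\beta|u,u)\,du=(-|\beta|)^{-k-1}\int(\partial_u^{k+1}P)(\alpha+|\beta|u,u)\,du.$$

Using the first form for $|\beta|\le1$ and the second otherwise, we get $|H|\le C\eta H_0$, where

$$H_0(\alpha,\beta)=(1+|\beta|^2)^{-(k+1)/2}\int_{|y|\le3}w(\alpha+\beta\cdot y)\,dy.$$

This function is positive and integrable.

Fix $|z|=1$, and consider images of measures under $(\alpha,\beta)\mapsto\alpha+\beta\cdot z$. Let $\hat Q$ be the Fourier transform of $Q$ in $x$. At $\xi\ne0$, the image of $H$ has Fourier transform

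$$(2\pi\mathrm i)^{-k}(\mathrm i\xi)^{k+1}\int\Big(\int\hat Q(\xi,y)\,e^{\mathrm i\xi\beta\cdot(y-z)}\,dy\Big)d\beta=\mathrm i\xi\,\hat Q(\xi,z).$$

Here Fourier inversion is justified by (8), and we used that $k$ is even. So the image of $H$ has density $\partial_xQ(\cdot,z)$.

By rotation invariance, the image of $H_0$ has a density $b$ that does not depend on $z$. The first factor of $H_0$ is a multiple of the $k$-variate Cauchy density. Hence $b$ is a multiple of an average of centered Cauchy densities with scales $1+|y-z|\in[1,5]$, and so $b\le Cw$.

Choose $\kappa>0$ with $\kappa b\le\partial_xG(\cdot,0)$, and take $\eta$ so small that $|H|\le\kappa H_0/2$. Let $\pi_a$ be the sum of $(\kappa H_0+H)\,d\alpha\,d\beta$ and the measure $(\partial_xG(\alpha,0)-\kappa b(\alpha))\,d\alpha$ on the line $\beta=0$. It dominates a positive density, and its image has density $\partial_xG(\cdot,s(z))$. Finally, $f=r+1+s(z)$ almost surely. □

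**Theorem 2** (fixed dimension).

*Proof.* We use Proposition 2 with $r=2k+5$.

*Step 1: the measure.* Let $l_0$ be large. For $l\ge l_0$, choose points $y_l$ on the unit sphere such that the balls with centers $y_l$ and radii $2l^{-2}$ are disjoint. At least $c\,2^{lk}l^{-2k}$ integer vectors have length in $[2^l,2^{l+1}]$ and direction within $l^{-2}$ of $y_l$. Their squared lengths take at most $4^{l+1}$ values. So we can select $M_l=2^{l(k-3)}$ of them with a common length $\Lambda_l$. Dividing them by $\Lambda_l$ gives a $1/\Lambda_l$-separated subset $Z_l$ of the sphere.

Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that is supported in $|u|<1/2$ and equals 1 on $|u|\le1/4$. With signs $\epsilon_p$ and $\delta\in(0,1]$ to be chosen, put

$$s(y)=\delta\sum_{l\ge l_0}A_l\sum_{p\in Z_l}\epsilon_p\,\psi(\Lambda_l(y-p)),\qquad A_l=2^{-4l}M_l^{-1/2}.$$

The terms have disjoint supports.

To draw $z$, choose $l$ with probability proportional to $l^{-2}$. Then choose, independently, a uniform $p\in Z_l$ and a Haar-distributed rotation $O$ conditioned on $\|O-I\|\le1/(4\Lambda_l)$. Set $z=Op$, and draw $t\sim\nu_{s(z)}$. Then $f=r+1+\delta A_l\epsilon_p$.

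*Step 2: the signs.* Consider three classes of blind networks with $n$ hidden units, restricted to $Z_l$ and thresholded at $r+1$. With $W$ denoting the number of weights, the following bounds on the VC dimension are known.

| Class | Published bound | Resulting bound $d(n,l)$ |
|---|---|---|
| one tanh layer, integer inputs of size at most $\Lambda$ [18] | $O(W\log(W\Lambda))$ | $Cn(\log(n+1)+l)$ |
| sgn units, full wiring [19] | $O(W\log W)$ | $Cn^2\log(n+1)$ |
| tanh units, full wiring [20] | $O(W^2n^2)$ | $Cn^6$ |

Choose $c_0\in(0,1)$ with $c_0\ln(e/c_0)\le1/16$. If $d(n,l)\le c_0M_l$, Sauer's lemma leaves at most $e^{M_l/16}$ sign patterns on $Z_l$.

Take the signs independent and uniform. By Hoeffding's inequality, a given pattern agrees with them at more than $3M_l/4$ points with probability at most $e^{-M_l/8}$. Each class increases with $n$. So, with probability at least $1-3e^{-M_l/16}$, every network $F$ in these classes with $d(n,l)\le c_0M_l$ satisfies

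$$\frac1{M_l}\sum_{p\in Z_l}\big(F(p)-r-1-\delta A_l\epsilon_p\big)^2\ge\frac{\delta^2A_l^2}4\qquad\text{for all }\delta>0. \tag{9}$$

The sum $T_l(\omega)=\sum_{p\in Z_l}\epsilon_pe^{-\mathrm i\omega\cdot p}$ is $M_l$-Lipschitz. The ball $|\omega|\le\Lambda_lM_l$ has a $1/M_l$-net of at most $e^{Cl}$ points. Apply Hoeffding's inequality on this net, and use $|T_l|\le M_l$ outside the ball. With probability at least $1/2$, this gives

$$|T_l(\omega)|\le C\sqrt{lM_l}\,(1+|\omega|/\Lambda_l)\qquad\text{for all }\omega. \tag{10}$$

For each $l$, fix signs satisfying both (9) and (10).

*Step 3: masking.* For $\epsilon=\pm1$, write

$$G(x,\epsilon\delta A_l\psi(u))-G(x,0)=\epsilon\,Q_l^-(x,u)+Q_l^+(x,u).$$

Consider derivatives of order at most $k+1$ in $x$ and at most $k+4$ in $u$. By (4) and Taylor's formula, those of $Q_l^-$ are bounded by $C\delta A_lw(x)$. Those of $Q_l^+$ are bounded by $C\delta A_l^2w(x)$, because the linear term cancels. Both functions vanish for $|u|\ge1/2$.

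Since the bumps are disjoint, level $l$ contributes to the left side of (8) at most

$$C\delta\,w(x)\,\Lambda_l^{-k}(1+|\omega|/\Lambda_l)^{-k-4}\big(A_l|T_l(\omega)|+A_l^2M_l\big).$$

By (10), this is at most

$$C\delta\,w(x)(1+|\omega|)^{-k-3}\,\Lambda_l^3\big(2^{-4l}\sqrt l+2^{-8l}\big).$$

The sum over $l$ converges, so (8) holds with $\eta=C\delta$. Fix $\delta$ small enough for Lemma 1 to apply.

*Step 4: the error.* On a finite set, a network mixing $\tanh$ and $\operatorname{sgn}$ units is a pointwise limit of tanh networks with the same wiring. To see this, raise the biases of the sgn units slightly, so that their net inputs are nonzero and their values are unchanged. Then replace them by tanh units of increasing gain. Hence (9) extends to mixed networks in the first and third classes. Every wiring is a special case of the full wiring. Moreover, for fixed $O$, the map $p\mapsto F(Op)$ is a network of the same kind as $F$.

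Given $n$, take the least $l\ge l_0$ with $d(n,l)\le c_0M_l$. Then $l=O(\log(n+1))$. In the three cases, $M_l$ is $O(n\log(n+1))$, $O(n^2\log(n+1))$ and $O(n^6)$, respectively. By (9), the squared error is at least

$$c\,l^{-2}A_l^2=c\,l^{-2}M_l^{-1-8/(k-3)}.$$

This gives the three bounds, and Proposition 1 transfers them to runs. □

**Proposition 3** (existence of exact runs).

*Proof.* In both examples $|z|<Z$ for some $Z$, and hyperplanes are $\lambda$-null. Suppose that the installed units are blind sgn units. They divide the $z$-space into finitely many cells.

A blind sgn candidate with $\beta\ne0$ can be normalized to $|\beta|=1$. On cell $h$ it equals $\operatorname{sgn}(\beta\cdot z+b_h)$, where the vector $(b_h)$ ranges over a linear space. Clipping each $b_h$ to $[-Z,Z]$ does not change the unit. The clipped vectors form a bounded finite union of affine images of polyhedra, which is compact. The unit depends continuously, in $L^2$, on $\beta$ and the clipped vector. There are only finitely many blind sgn candidates with $\beta=0$. So $|\langle e_{n-1},g\rangle|$ attains a maximum $M$ over blind sgn candidates.

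Now $\tanh u=\mathbb E\operatorname{sgn}(u+X)$, where $X$ has density $\frac12\operatorname{sech}^2$. Together with Proposition 1, this shows that $M$ is the maximum over all candidates and that $M>0$. The net input $u$ of a blind unit is bounded. So with positive probability $\operatorname{sgn}(u+X)$ is a constant function, which is orthogonal to $e_{n-1}$. Thus no tanh unit attains $M$, and the claim follows by induction. □

**Proposition 4** (bounded inputs).

*Proof.* For $B\ge2$, the conditioning event is $|R|\le B$, which is independent of $z$. So the joint law of $(z,f)$ is the same under $\mu$ and $\mu_B$. Put $\eta_B=\Pr\{|R|>B\}$.

1) Take an exact run under $\mu$, which exists by Proposition 3. It is blind, so its residuals and the scores of its units are the same under $\mu_B$. For a residual $e$ and any candidate $g$, passing to $\mu_B$ changes $\langle e,g\rangle$ by at most $2\eta_B\|e\|$. The chosen unit has $|\langle e,g\rangle|\ge\|e\|^2/13$, and $\|e\|^2\ge c/N$. The run is therefore a $\tau$-run under $\mu_B$ once

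$$\big(1+26\,\eta_B\sqrt{N/c}\,\big)^{-2}\ge\tau.$$

2) Hyperplanes are $\mu$-null, since $a\cdot t$ has a density given $z$ when $a\ne0$. The set $\Gamma$ of single-layer candidates is thus compact in $L^2(\mu)$. Indeed, along a subsequence, either the weights of tanh units converge, or the normalized weights converge and the units tend to a sgn unit.

Suppose that the claim fails. Take $B_i\to\infty$, $\tau_i\to1$, and $\tau_i$-runs under $\mu_{B_i}$ that violate the bound. Along a subsequence, they violate it at the same stage, and their first $N$ units converge to some $g_1,\dots,g_N\in\Gamma$.

Assume inductively that $g_1,\dots,g_{n-1}$ is an exact run under $\mu$. Each of these units had a positive score, so $1,g_1,\dots,g_{n-1}$ are linearly independent. All units and the target are bounded, and $\mu_{B_i}\to\mu$ in total variation. Hence the output weights at stage $n-1$ converge, and the objective functions at stage $n$ converge uniformly on $\Gamma$. So $g_n$ is an exact maximizer under $\mu$.

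The limit is therefore an exact run under $\mu$, and the errors converge to its errors. This contradicts Theorem 1. □
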